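\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[text={6.5in,9.5in},centering]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathrm{E}\,}
\newcommand{\Var}{\mathrm{Var}\,}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\pairs}{\underline{n}_{\neq}^2}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\newcommand{\dtv}[2]{d_{\mathrm{TV}}(#1,#2)}
\newcommand{\conc}[2]{\mathrm{Conc}(#1\,;\,#2)}

\begin{document}
\title{A second moment proof of smoothness and L\'evy concentration
function inequalities for random diagonal sums}
\author{Claude}
\date{Autonomous unpublished manuscript}
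\maketitle

\begin{abstract}
Let $S_n=\sum_{j=1}^nX_{j,\Pi(j)}$, where $n\geq2$, the $X_{j,r}$ are
independent real random variables and $\Pi$ is a uniform random
permutation independent of them. Roos (2023) gave explicit bounds for the
L\'evy concentration function of $S_n$ and, for integer valued $X_{j,r}$,
for the total variation distance between $S_n$ and $1+S_n$. His proof
rests on an inequality for generalized hafnians and on the Mattner--Roos
bounds for independent summands. We give a short elementary proof, with
the same constants and with one rounding removed. The hafnian inequality
is replaced by a second moment estimate, and the bounds for independent
summands are obtained directly by rescaling an integral.
\end{abstract}

\section{Introduction and main result}\label{s:intro}

Many arguments in distributional approximation need to know that a
distribution changes little under a unit shift, or that it puts little
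mass on short intervals; see, for instance, Barbour and Xia~\cite{BX},
Chen and Fang~\cite{CF} and Barbour et al.~\cite{BRR}. For a distribution
$R$ on $\ZZ$, the first property is measured by
\[
\dtv{R}{\delta_1*R}=\sup_{A\subseteq\ZZ}|R(A)-R(A-1)|,
\]
where $\delta_x$ is the unit mass at $x$ and $*$ is convolution. For a
distribution $R$ on $\RR$, the second is measured by the L\'evy
concentration function
\[
\conc{R}{t}=\sup_{x\in\RR}R([x,x+t]),\qquad t\in[0,\infty).
\]
In these expressions, a random variable $Y$ may stand for its
distribution $P^Y$.

Throughout, $n\geq2$ is an integer, $m=\floor{n/2}$,
$\underline{n}=\{1,\dots,n\}$, and $\pairs$ is the set of ordered pairs of
distinct elements of $\underline{n}$. We consider an $n\times n$ matrix
$X=(X_{j,r})$ of independent real random variables with distributions
$Q_{j,r}$, a uniform random permutation $\Pi$ of $\underline{n}$ that is
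independent of $X$, and the random diagonal sum
\[
S_n=\sum_{j=1}^nX_{j,\Pi(j)}.
\]

The normal approximation of such sums is a classical subject, see
Hoeffding~\cite{Hoe}, Bolthausen~\cite{Bol} and Chen and Fang~\cite{CF}.
For constant entries of the form $a_jb_r$, anti-concentration has recently
been studied by Berger et al.~\cite{BBDV}, Do et al.~\cite{DNPTV} and
Hunter et al.~\cite{HPZ}. The present paper is concerned with the
inequalities of Roos~\cite{Roos}, which hold for general independent
entries and have explicit constants. Our purpose is to prove them in a
simpler way.

The bounds are expressed through the distributions
\[
R(j,k,r,s)=\frac12(Q_{j,r}*Q_{k,s}+Q_{k,r}*Q_{j,s}),
\qquad (j,k),(r,s)\in\pairs,
\]
of the random diagonal sums of the $2\times2$ submatrices of $X$, and
through the constant
\[
C(\alpha)=\sup_{x\in[0,\infty)}\frac{\sqrt{\alpha+x}}{1+x}
\Big(\frac{x}{\sqrt{\alpha+1+x}}+\frac1{\sqrt\alpha}\Big)\in[1,\infty),
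\qquad\alpha\in(0,\infty).
\]
We denote the average of a function $f$ on $\pairs\times\pairs$ by
\[
\overline f=\frac1{n^2(n-1)^2}\sum_{(j,k)\in\pairs}
\sum_{(r,s)\in\pairs}f(j,k,r,s).
\]
Inequalities between such functions are meant pointwise. In the next
three theorems, $\varepsilon\in(0,\infty)$.

\begin{theorem}\label{t:smooth}
Suppose that the $X_{j,r}$ are $\ZZ$-valued, and put
\[
\nu(j,k,r,s)=1-\dtv{R(j,k,r,s)}{\delta_1*R(j,k,r,s)}.
\]
If $\nu\leq\varepsilon$, then, with $\xi=\overline\nu$,
\[
\dtv{S_n}{1+S_n}\leq\frac{C(\frac1{8\varepsilon})}{\sqrt\pi}
\frac1{\sqrt{\frac18+\frac m2\xi}}.
\]
\end{theorem}

\begin{theorem}\label{t:conc}
Fix $t\in[0,\infty)$, and put $\zeta(j,k,r,s)=1-\conc{R(j,k,r,s)}{t}$.
If $\zeta\leq\varepsilon$, then, with $\eta(t)=\overline\zeta$,
\[
\conc{S_n}{t}\leq\frac{C(\frac1{8\varepsilon})}{\sqrt\pi}
\frac1{\sqrt{\frac18+\frac m2\eta(t)}}.
\]
\end{theorem}

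For Bernoulli entries, there are bounds in terms of the success
probabilities. We write $\mathrm{Be}(p)=(1-p)\delta_0+p\delta_1$.

\begin{theorem}\label{t:bern}
Suppose that $Q_{j,r}=\mathrm{Be}(p_{j,r})$ with $p_{j,r}\in[0,1]$ for all
$j,r\in\underline n$. Define the following functions of $(j,k,r,s)$:
\begin{gather*}
u=p_{j,r}+p_{k,s}+p_{k,r}+p_{j,s},\qquad
v=p_{j,r}p_{k,s}+p_{k,r}p_{j,s},\\
w=\frac u2-v,\qquad \tau=\min\{w,1-w\},\qquad
\sigma^2=\frac u2+v-\frac{u^2}4.
\end{gather*}
Put $\chi=\overline\tau$ and $\psi=\frac12\overline{\sigma^2}$. Then
\begin{align*}
\dtv{S_n}{1+S_n}&\leq\frac{C(\frac1{8\varepsilon})}{\sqrt\pi}
\frac1{\sqrt{\frac18+\frac m2\chi}}
\qquad\text{if }\tau\leq\varepsilon,\\
\conc{S_n}{0}&\leq\frac{C(\frac1{8\varepsilon})}{\sqrt\pi}
\frac1{\sqrt{\frac18+\frac m2\psi}}
\qquad\text{if }\tfrac12\sigma^2\leq\varepsilon.
\end{align*}
\end{theorem}

\begin{remark}
\begin{enumerate}[(a)]
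\item These are Theorems 1.1--1.3 of \cite{Roos}, except that
$\floor{\frac m2}$ has been improved to $\frac m2$.

\item Like Roos, we group the rows in pairs. Conditionally, $S_n$ then
becomes a sum of independent terms, and the problem is reduced to
estimating $\EE(\frac14+T)^{-1/2}$, where $T$ is a sum of $m$ dependent
nonnegative variables. In \cite{Roos}, this expectation is written as an
integral of generalized hafnians. These are estimated by an inequality
derived from \cite[Corollary~3.1]{RoosPer}, and $T$ is thereby replaced
with a sum of $\floor{m/2}$ independent variables, to which a
mean-variance bound is applied. Our main observation is that this
detour is unnecessary. A direct count shows that $T$ itself satisfies the
required variance condition (Lemma~\ref{l:var}).

\item For the conditional step, \cite{Roos} quotes two inequalities of
Mattner and Roos~\cite{MR}, who deduce them from Kanter's Bessel function
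bound~\cite{Kan}. We prove them directly (Lemma~\ref{l:ind}). Apart from
textbook analysis and probability, the only result used without proof for
Theorems~\ref{t:smooth}--\ref{t:bern} is Sperner's theorem~\cite{Spe}:
a family of subsets of an $N$-element set, none of which contains another,
has at most $\binom{N}{\floor{N/2}}$ members.
\end{enumerate}
\end{remark}

\section{Proofs}\label{s:proofs}

We treat smoothness and concentration together. Let $D$ be one of the
two functionals
\begin{itemize}
\item[(S)] $D(R)=\dtv{R}{\delta_1*R}$, all distributions being on $\ZZ$;
\item[(C)] $D(R)=\conc{R}{t}$, with $t\in[0,\infty)$ fixed.
\end{itemize}
Each is a supremum of linear functionals of $R$, so an upper bound for $D$
of a conditional distribution can be averaged over the conditioning. Each
is also translation invariant, and hence $D(R*R')\leq D(R)$. In case (S),
we have
\begin{equation}\label{e:overlap}
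1-D(R)=\sum_{k\in\ZZ}\min\{R(\{k\}),R(\{k+1\})\}.
\end{equation}

The first lemma is due to Mattner and Roos
\cite[Corollaries 1.5 and 1.6]{MR}.

\begin{lemma}\label{l:ind}
Let $R_1,\dots,R_m$ be distributions, $p_\ell=1-D(R_\ell)$ and
$\lambda=\sum_{\ell=1}^mp_\ell$. Then
\[
D(R_1*\dots*R_m)\leq\sqrt{\frac2\pi}\frac1{\sqrt{\frac14+\lambda}}.
\]
\end{lemma}

\begin{proof}
Dropping factors does not decrease the left-hand side, and the claim is
trivial for $\lambda=0$. So we assume that all $p_\ell>0$.

\emph{Step 1: extracting fair coins.}
Every $R$ dominates a measure of total mass $p=1-D(R)$ that is a mixture
of distributions $\frac12(\delta_a+\delta_b)$, where $b-a=1$ in case (S)
and $b-a>t$ in case (C). In case (S), give
$\frac12(\delta_k+\delta_{k+1})$ the weight of the $k$th term in
\eqref{e:overlap}. In case (C), take
$\int_0^{p/2}(\delta_{h(y)}+\delta_{h(1-y)})\dd y$, where $h$ is the
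quantile function of $R$. For $0<y<p/2$, the interval $[h(y),h(1-y)]$ has
probability at least $1-2y>D(R)$, so its length exceeds $t$.

Independent variables $Y_\ell\sim R_\ell$ can thus be generated in two
stages. First, independently for each $\ell$, we call $\ell$ active with
probability $p_\ell$ and draw a pair $(a_\ell,b_\ell)$ from the mixture;
otherwise we draw $Y_\ell$ from the rest of $R_\ell$. Second, for each
active $\ell$, a fair coin chooses $Y_\ell\in\{a_\ell,b_\ell\}$. Let $N$
be the number of active indices. Given the first stage, $D$ of the
distribution of $\sum_\ell Y_\ell$ is at most
\[
\beta(N):=2^{-N}\binom{N}{\floor{N/2}}.
\]
In case (S), this distribution is a shifted binomial, and by unimodality
$D$ equals its largest atom. In case (C), consider the sets
$\{\ell\text{ active}\mid Y_\ell=b_\ell\}$ for which the sum lies in a
given interval $[x,x+t]$. None of them contains another, so Sperner's
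theorem applies. Hence $D(R_1*\dots*R_m)\leq\EE\beta(N)$.

\emph{Step 2: estimating $\EE\beta(N)$.}
Since $\beta(k)$ is the probability that a simple symmetric random walk is
in $\{0,1\}$ after $k$ steps, we have
$\beta(k)=\frac1\pi\int_0^\pi(\cos\theta)^k(1+\cos\theta)\dd\theta$.
Substituting $y=1-\cos\theta$ and using the arithmetic-geometric mean
inequality with weights $p_\ell/\lambda$, we get
\[
\EE\beta(N)=\frac1\pi\int_0^2\prod_{\ell=1}^m(1-p_\ell y)
\sqrt{\frac{2-y}{y}}\dd y
\leq\frac1\pi\sum_{\ell=1}^m\frac{p_\ell}\lambda J(p_\ell),
\]
where $J(p)=\int_0^2|1-py|^{\lambda/p}\sqrt{(2-y)/y}\dd y$. It remains to
show that $J(p)\leq\sqrt{2\pi/(\lambda+\frac14)}$ for $p\in(0,1]$.

If $p\leq\frac12$, then $0\leq1-py\leq\ee^{-py}$ and
$2-y\leq2\ee^{-y/2}$ on $[0,2]$, so that
\[
J(p)\leq\int_0^\infty\ee^{-(\lambda+1/4)y}\sqrt{\frac2y}\dd y
=\sqrt{\frac{2\pi}{\lambda+\frac14}}.
\]
If $p>\frac12$, put $\gamma=\lambda/p$. The substitutions $z=py$ and
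$z=1-\cos\theta$ give
\[
\sqrt p\,J(p)=\int_0^{2p}|1-z|^\gamma\sqrt{\frac{2-z/p}{z}}\dd z
\leq\int_0^2|1-z|^\gamma\sqrt{\frac{2-z}{z}}\dd z
=2\int_0^{\pi/2}(\cos\theta)^\gamma\dd\theta.
\]
With $\cos\theta=\ee^{-x}$ and $\ee^{2x}-1=2\ee^x\sinh x\geq2x\ee^x$, the
last expression equals
\[
2\int_0^\infty\frac{\ee^{-\gamma x}}{\sqrt{\ee^{2x}-1}}\dd x
\leq\int_0^\infty\ee^{-(\gamma+1/2)x}\sqrt{\frac2x}\dd x
=\sqrt{\frac{2\pi}{\gamma+\frac12}}.
\]
Thus $J(p)\leq\sqrt{2\pi/(\lambda+\frac p2)}
\leq\sqrt{2\pi/(\lambda+\frac14)}$.
\end{proof}

\begin{remark}
Step 1 is classical; see Le Cam~\cite[p.~411]{LeCam}, who uses the Sperner
argument of Erd\H os~\cite{Erd}, and the use of the Mineka coupling in
Barbour and Xia~\cite[Proposition~4.6]{BX}. The integral $J(p)$ and the
estimates for $p\leq\frac12$ appear in \cite{MR}. The difficult part of
that paper is the case $p>\frac12$, which is handled there by an analysis
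of sign changes. The rescaling $z=py$ takes its place. It does not yield
Kanter's sharper bound, which we do not need.
\end{remark}

The next lemma is all that we need to know about the dependence between
different pairs of rows.

\begin{lemma}\label{l:var}
Let $f_1,\dots,f_m:\pairs\to[0,\varepsilon]$,
$F_\ell=f_\ell(\Pi(2\ell-1),\Pi(2\ell))$, $T=\sum_{\ell=1}^mF_\ell$ and
$\mu=\EE T$. Then $\Var T\leq2\varepsilon\mu$.
\end{lemma}

\begin{proof}
Since $0\leq T\leq n\varepsilon/2$, we have
\begin{equation}\label{e:crude}
2\,\EE T^2\leq n\varepsilon\mu,
\end{equation}
which settles the case $n\leq4$. Let $n\geq5$ and $\mu_\ell=\EE F_\ell$.
For $\ell\neq\ell'$, the expectation $\EE F_\ell F_{\ell'}$ is the average
of $f_\ell(r,s)f_{\ell'}(r',s')$ over the $n(n-1)(n-2)(n-3)$ choices of
disjoint pairs $(r,s),(r',s')\in\pairs$. Extending the sum to all choices
of two pairs gives
\[
\EE F_\ell F_{\ell'}\leq\frac{n(n-1)}{(n-2)(n-3)}\mu_\ell\mu_{\ell'}.
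\]
By the Cauchy--Schwarz inequality,
$\sum_{\ell\neq\ell'}\mu_\ell\mu_{\ell'}\leq(1-\frac1m)\mu^2
\leq\frac{n-2}n\mu^2$. Together with $F_\ell^2\leq\varepsilon F_\ell$,
this yields
\begin{equation}\label{e:count}
(n-3)\,\EE T^2\leq(n-3)\varepsilon\mu+(n-1)\mu^2.
\end{equation}
Adding \eqref{e:crude} and \eqref{e:count}, we obtain
$(n-1)\Var T\leq(2n-3)\varepsilon\mu\leq2(n-1)\varepsilon\mu$.
\end{proof}

The following mean-variance bound is a case of
\cite[Corollary~2.1]{Roos} and goes back to Wooff~\cite{Woo} and
Pittenger~\cite{Pit}. The way of applying Jensen's inequality in the proof
is also known; see Agnew~\cite[Theorem~1.1]{Agn} and the references there.

\begin{lemma}\label{l:inv}
Let $\alpha>0$, and let $Y\geq0$ be a random variable with
$\Var Y\leq\EE Y=x<\infty$. Then
$\EE(\alpha+Y)^{-1/2}\leq C(\alpha)(\alpha+x)^{-1/2}$.
\end{lemma}

\begin{proof}
We may assume that $x>0$. For $y\geq0$, we have
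$(\alpha+y)^{-1/2}=\alpha^{-1/2}-yg(y)$, where
$g(y)=\frac12\int_0^1(\alpha+sy)^{-3/2}\dd s$ is convex and decreasing.
Jensen's inequality for the probability measure with density $Y/x$ gives
$\EE Yg(Y)\geq xg(\EE Y^2/x)\geq xg(1+x)$. Therefore
\[
\EE\frac1{\sqrt{\alpha+Y}}\leq\frac1{\sqrt\alpha}-xg(1+x)
=\frac1{1+x}\Big(\frac x{\sqrt{\alpha+1+x}}+\frac1{\sqrt\alpha}\Big)
\leq\frac{C(\alpha)}{\sqrt{\alpha+x}}.\qedhere
\]
\end{proof}

All the results of Section~\ref{s:intro} will be read off from one
statement.

\begin{theorem}\label{t:general}
In case \textup{(S)} or \textup{(C)}, let $\varepsilon>0$ and let
$f:\pairs\times\pairs\to[0,\varepsilon]$ satisfy
$f(j,k,r,s)\leq1-D(R(j,k,r,s))$ for all $(j,k),(r,s)\in\pairs$. Then
\[
D(P^{S_n})\leq\frac{C(\frac1{8\varepsilon})}{\sqrt\pi}
\frac1{\sqrt{\frac18+\frac m2\overline f}}.
\]
\end{theorem}

\begin{proof}
Put
\[
T=\sum_{\ell=1}^mf(2\ell-1,2\ell,\Pi(2\ell-1),\Pi(2\ell)),
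\qquad\mu=\EE T.
\]
Renumbering the rows changes neither $P^{S_n}$ nor $\overline f$, and the
average of $\mu$ over all numberings is $m\overline f$. We may therefore
assume that $\mu\geq m\overline f$.

We use the familiar device of random transpositions, as in
\cite[proof of Lemma~2.5]{HPZ}; the resulting decomposition is that of
\cite[Lemma~2.1]{Roos}. For each $\ell\leq m$, swap the values
$\Pi(2\ell-1)$ and $\Pi(2\ell)$ with probability $\frac12$, independently
of everything else. The new permutation is again uniform and independent
of $X$, so its diagonal sum is distributed as $S_n$. Given $\Pi$, the $m$
pairs of rows contribute independent summands with distributions
$R(2\ell-1,2\ell,\Pi(2\ell-1),\Pi(2\ell))$. For odd $n$, the last row
contributes one more independent summand, which cannot increase $D$.
Applying Lemma~\ref{l:ind} conditionally on $\Pi$, we get
\[
D(P^{S_n})\leq\sqrt{\frac2\pi}\,\EE\frac1{\sqrt{\frac14+T}}.
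\]
By Lemma~\ref{l:var}, $Y=T/(2\varepsilon)$ satisfies $\Var Y\leq\EE Y$.
Since $\frac14+T=2\varepsilon(\frac1{8\varepsilon}+Y)$,
Lemma~\ref{l:inv} gives
\[
D(P^{S_n})\leq\sqrt{\frac2\pi}\,
\frac{C(\frac1{8\varepsilon})}{\sqrt{\frac14+\mu}}
\leq\frac{C(\frac1{8\varepsilon})}{\sqrt\pi}
\frac1{\sqrt{\frac18+\frac m2\overline f}}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorems \ref{t:smooth} and \ref{t:conc}]
In Theorem~\ref{t:general}, take $f=\nu$ in case (S) and $f=\zeta$ in
case (C).
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:bern}]
Fix $(j,k),(r,s)\in\pairs$, and let $Y$ have distribution
\[
R=R(j,k,r,s)
=\frac12\big(\mathrm{Be}(a)*\mathrm{Be}(b)
+\mathrm{Be}(c)*\mathrm{Be}(d)\big),
\]
where $(a,b,c,d)=(p_{j,r},p_{k,s},p_{k,r},p_{j,s})$. Then $\EE Y=u/2$ and
$P(Y=2)=v/2$, so that $P(Y=1)=w$ and $\Var Y=\sigma^2$. By
\eqref{e:overlap},
\[
1-\dtv{R}{\delta_1*R}=\min\{P(Y=0),w\}+\min\{w,P(Y=2)\}
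\geq\min\{w,1-w\}=\tau.
\]
Next, $4v\leq(a+b)^2+(c+d)^2\leq u^2$, whence
$\sigma^2\leq\EE Y\leq2P(Y\neq0)$. The distribution of $2-Y$ has the same
form, with parameters $1-a,1-b,1-c,1-d$, so also
$\sigma^2\leq2P(Y\neq2)$. Finally,
$\sigma^2\leq\EE(Y-1)^2=P(Y\neq1)$. These three inequalities show that
$\frac12\sigma^2\leq1-\conc{R}{0}$. Now apply Theorem~\ref{t:general}
with $f=\tau$ in case (S), and with $f=\frac12\sigma^2$ and $t=0$ in
case (C).
\end{proof}

\begin{remark}
The auxiliary Theorems 2.1 and 2.2 of \cite{Roos} are not needed above,
but they follow in the same way. There the numbering of the rows is fixed,
$\overline f$ is replaced by $\xi_1$, and the condition
$f\leq\varepsilon$ is relaxed to $\xi_2-\xi_1^2\leq\varepsilon\xi_1$.
Here $\xi_q=\frac1m\sum_\ell\EE F_\ell^q$, and the $F_\ell$ are the
summands of $T$ in the proof of Theorem~\ref{t:general}. Only the bound
$\Var T\leq2\varepsilon\,\EE T$ has to be checked again.

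Since $R(j,k,r,s)=R(j,k,s,r)$, we may symmetrize $f$ in $(r,s)$. This
preserves $\xi_1$ and does not increase $\xi_2$. For $n\geq4$, the graph
that joins disjoint two-element subsets of $\underline n$ is regular of
degree $\binom{n-2}2$, and its eigenvalues on functions with mean zero are
$-(n-3)$ and $1$, see \cite[Section~9.4]{GR}. Hence
$\mathrm{Cov}(F_\ell,F_{\ell'})\leq\frac1{n-2}(\Var F_\ell+\Var F_{\ell'})$
for $\ell\neq\ell'$. As $2(m-1)\leq n-2$, it follows that
\[
\Var T\leq2\sum_{\ell=1}^m\Var F_\ell\leq2m(\xi_2-\xi_1^2)
\leq2\varepsilon\,\EE T.
\]
For $n\leq3$, we have $m=1$ and the first of these inequalities is
trivial.
\end{remark}

\end{document}
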